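# On the Uniform Convergence of Diffusion Local Time: A Short Proof by the Strong Markov Property

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Van Zanten's theorem that the normalized local time of a scalar ergodic diffusion converges to the invariant density, uniformly on compact intervals. As in the original theorem, the diffusion solves a stochastic differential equation with continuous drift and continuous, positive diffusion coefficient. The proof uses only the continuity of local time, the strong Markov property and the ordinary ergodic theorem. It needs neither stationarity nor moment conditions, and it gives almost sure convergence.

*Mathematics Subject Classification:* 60J55, 60J60, 60F15, 62G07.

*Keywords and Phrases:* Ergodic diffusions, local time, strong Markov property, density estimation.

## 1 Introduction

The subject of this paper is the long-run behaviour of the local time $L_t(x)$ of an ergodic solution $X$ of equation (1) below. Van Zanten (1999, theorem 5.1; see also Van Zanten (2000)) showed that the empirical density

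$$\pi_t(x)=\frac{2L_t(x)}{t\sigma^2(x)}$$

tends in probability to the invariant density $\pi$, uniformly on compact intervals. Besides the standing assumptions of section 2, he required that $X$ be stationary and that $x$, $b(x)$ and $\sigma(x)$ be square integrable under the invariant law. We prove that the convergence holds almost surely under the standing assumptions alone (see theorem 4.1).

The original proof splits local time by the Tanaka-Meyer formula. It treats one part with the Burkholder-Davis-Gundy inequalities, chaining and a martingale central limit theorem, and the other with a bracketing argument. Bosq and Davydov (1999) consider general stationary ergodic processes, but have to assume a condition on the modulus of continuity of the local time. Finer results for diffusions were obtained with majorizing measures by Van der Vaart and Van Zanten (2005), with entropy inequalities for martingales by Loukianova and Loukianov (2008), and with generic chaining by Aeckerle-Willems and Strauch (2018).

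The simplest earlier proof known to us is that of Van Zanten (2003), which we describe from memory. It gives convergence in probability for regular diffusions with finite speed measure, without moment conditions. The diffusion is put on natural scale and represented as a time-changed Brownian motion. One then transfers the local time through these transformations, controls the random clock, and combines Brownian scaling with the continuity of Brownian local time.

Our proof needs no transformation of the process and no moment or entropy estimate. We restart the diffusion each time the newly accumulated local time develops an oscillation of size $\varepsilon$ within a distance $\delta$. For small $\delta$ the wait for a restart is long, because local time is continuous. It is long *uniformly in the starting point*, because a single path passes through all relevant starting points in finite time. So there is eventually at most about one restart per unit of time, and $\pi_t$ oscillates by at most about $\varepsilon$ within distance $\delta$. The ergodic theorem for finitely many intervals then finishes the proof.

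Iterating a bound that is uniform in the starting point is an old device. It underlies the lemma of Khas'minskii (1959), and arguments of this type were used by Bass (1987) and Davis (1987) for the maximum of Brownian local time. Passing from equicontinuity to uniform convergence is the usual Arzelà-Ascoli argument. Our contribution is to apply the restarts to the modulus of continuity and to obtain the required uniformity from one path (see lemma 3.1). We claim no priority for the almost sure statement itself.

Section 2 lists the assumptions and the three textbook facts that we use. Section 3 establishes equicontinuity, and section 4 deduces the main theorem. Section 5 records the consequences for density estimators.

## 2 Setup and preliminaries

Let $W$ be a standard Brownian motion, and let $b$ and $\sigma>0$ be continuous functions on $\mathbb R$ such that

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

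has a unique strong solution for each initial condition. With $s(x)=\exp\left(-2\int_0^x b(y)\sigma^{-2}(y)\,dy\right)$, assume that

$$\lim_{|x|\to\infty}s(x)=\infty,\qquad D=\int_{\mathbb R}\frac{dx}{\sigma^2(x)s(x)}<\infty. \tag{2}$$

The invariant law $\mu$ then has the continuous, positive density $\pi=1/(D\sigma^2s)$. These are the standing assumptions of Van Zanten (1999), and they are in force throughout.

We write $\mathrm P$ for the law of a solution $X$ with an arbitrary, fixed initial distribution, and $\mathrm P_x$ for the law of the solution started at $x$. The path $(X_{T+t})_{t\ge0}$ is denoted by $\theta_TX$. We use the following facts.

**(i) Ergodic theorem** (Gihman and Skorohod (1972)). For each interval $B$, almost surely $t^{-1}\int_0^t1_B(X_u)\,du\to\mu(B)$ as $t\to\infty$.

**(ii) Strong Markov property** (Karatzas and Shreve (1991), section 5.4). If $T$ is a stopping time, then on $\{T<\infty\}$ the conditional law of $\theta_TX$ given $\mathcal F_T$ is $\mathrm P_{X_T}$.

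**(iii) Local time** (Revuz and Yor (1999), corollary VI.1.6 and theorem VI.1.7). Normalize the semimartingale local time $L$ as in Karatzas and Shreve (1991), and take its usual version, for which $x\mapsto L_\cdot(x)$ is càdlàg with values in $C[0,\infty)$. Almost surely, for all $t$, $x$ and Borel functions $f\ge0$,

$$\int_0^tf(X_u)\sigma^2(X_u)\,du=2\int_{\mathbb R} f(y)L_t(y)\,dy,\qquad L_t(x)-L_t(x-)=\int_0^t1_{\{x\}}(X_u)b(X_u)\,du.$$

Taking $f=1_{\{x\}}$ in (iii) shows that $X$ spends no time at $x$, so the jumps vanish. Hence $\ell_t(x)=2L_t(x)/\sigma^2(x)$ is jointly continuous in $(t,x)$, and

$$\int_0^tf(X_u)\,du=\int_{\mathbb R}f(x)\ell_t(x)\,dx. \tag{3}$$

This continuity is a qualitative fact about bounded time intervals. The original proof also takes it from the textbook, in the form of continuity of the stochastic integral in the Tanaka-Meyer formula. We use no bound on the modulus of continuity and no integrability property of $L$.

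A measure has at most one continuous density, so (3) determines $\ell$ from the path of $X$. In particular, $(\ell_{T+t}-\ell_T)_{t\ge0}$ is the field $\ell$ of the path $\theta_TX$. Note finally that $\pi_t=\ell_t/t$.

## 3 An equicontinuity theorem

Fix $A>0$ and put $I=[-A,A]$. For a continuous function $g$ and $\delta>0$, let

$$w_\delta(g)=\sup\{|g(x)-g(y)|:x,y\in I,\ |x-y|\le\delta\}.$$

This is a seminorm, and $t\mapsto w_\delta(\ell_t)$ is continuous and starts at $0$. For $\varepsilon>0$ define the stopping time

$$\tau(\delta,\varepsilon)=\inf\{t\ge0:w_\delta(\ell_t)\ge\varepsilon\},$$

with the conventions $\inf\emptyset=\infty$ and $e^{-\infty}=0$. Since $\ell$ is uniformly continuous on each rectangle $[0,t]\times I$,

$$\tau(\delta,\varepsilon)\to\infty\quad\text{almost surely as }\delta\downarrow0. \tag{4}$$

The following lemma makes (4) uniform in the starting point.

**Lemma 3.1.** *For each $\varepsilon>0$,*

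$$\lim_{\delta\downarrow0}\ \sup_{x\in I}\ \mathrm E_x\,e^{-\tau(\delta,\varepsilon)}=0.$$

*Proof.* Let $H_x$ be the first time that $X$ hits $x$, and put $H=\max(H_{-A},H_A)$. By (i), the path visits both $(-\infty,-A)$ and $(A,\infty)$, $\mathrm P$-almost surely. As it is continuous, $H_x\le H<\infty$ for all $x\in I$.

Put $\rho_\delta=\tau(\delta,\varepsilon/2)$. If $H_x\le t<\rho_\delta$, then

$$w_\delta(\ell_t-\ell_{H_x})\le w_\delta(\ell_t)+w_\delta(\ell_{H_x})<\varepsilon.$$

Thus $\tau(\delta,\varepsilon)\circ\theta_{H_x}\ge(\rho_\delta-H)^+$ for $x\in I$, and the strong Markov property at $H_x$ gives

$$\mathrm E_x\,e^{-\tau(\delta,\varepsilon)}\le\mathrm E\,e^{-(\rho_\delta-H)^+}.$$

The right side does not depend on $x$. It tends to $0$ by (4) and bounded convergence. □

**Theorem 3.2.** *For each $\varepsilon>0$ there is a $\delta>0$ such that, almost surely,*

$$\limsup_{t\to\infty}w_\delta(\pi_t)\le\varepsilon.$$

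*Proof.* By lemma 3.1 we can choose $\delta$ so that $\tau=\tau(\delta,\varepsilon)$ satisfies $\mathrm E_xe^{-\tau}\le e^{-2}$ for all $x\in I$. Put $T_0=0$ and

$$T_{k+1}=T_k+\tau\circ\theta_{T_k}=\inf\{t\ge T_k:w_\delta(\ell_t-\ell_{T_k})\ge\varepsilon\},$$

with $T_{k+1}=\infty$ if $T_k=\infty$. By continuity, the local time gained between $T_k$ and any $t\in[T_k,T_{k+1}]$ has seminorm at most $\varepsilon$. The triangle inequality therefore gives

$$w_\delta(\ell_t)\le(n+1)\varepsilon\qquad\text{for }t\le T_{n+1}. \tag{5}$$

If $k\ge1$ and $T_k<\infty$, then $X_{T_k}\in I$. Indeed, otherwise $X$ would stay outside $I$ during some time interval $[v,T_k]$ with $T_{k-1}<v<T_k$. By (3) and continuity we would have $\ell_v=\ell_{T_k}$ on $I$, contradicting the minimality of $T_k$.

The strong Markov property now gives $\mathrm Ee^{-T_{k+1}}\le e^{-2}\,\mathrm Ee^{-T_k}$ for $k\ge1$. Hence

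$$\mathrm P(T_{n+1}\le n)\le e^n\,\mathrm Ee^{-T_{n+1}}\le e^ne^{-2n}=e^{-n}.$$

By the Borel-Cantelli lemma, almost surely $T_{n+1}>n$ for all large $n$. Taking $n=\lceil t\rceil$ in (5), we get $w_\delta(\ell_t)\le(t+2)\varepsilon$ for all large $t$. Now divide by $t$. □

## 4 Convergence of local time

We can now prove the main result. It contains theorem 5.1 of Van Zanten (1999), in which $X_0$ has law $\mu$, three moment conditions are imposed, and the convergence is in probability.

**Theorem 4.1.** *Under the assumptions of section 2, for any initial distribution and any $A>0$,*

$$\sup_{|x|\le A}|\pi_t(x)-\pi(x)|\to0\qquad\text{and}\qquad\sup_{|x|\le A}\left|\tfrac2tL_t(x)-\sigma^2(x)\pi(x)\right|\to0$$

*almost surely as $t\to\infty$.*

*Proof.* Given $\varepsilon>0$, take $\delta$ from theorem 3.2 and decrease it until also $w_\delta(\pi)\le\varepsilon$. Divide $I$ into finitely many intervals $B$ of length $0<|B|\le\delta$. On each of them, $\pi_t-\pi$ differs from its average by at most $w_\delta(\pi_t-\pi)$. Computing the averages with (3), we find

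$$\sup_{x\in I}|\pi_t(x)-\pi(x)|\le w_\delta(\pi_t)+w_\delta(\pi)+\max_B\frac1{|B|}\left|\frac1t\int_0^t1_B(X_u)\,du-\mu(B)\right|.$$

The last term tends to $0$ almost surely by (i). So the limit superior of the left side is almost surely at most $2\varepsilon$. Letting $\varepsilon$ run through $1,\frac12,\frac13,\dots$ proves the first assertion. The second follows on multiplying by $\sigma^2$, which is bounded on $I$. □

## 5 Applications

The two applications in Van Zanten (1999) follow from theorem 4.1 by essentially his arguments, now without moment conditions.

### 5.1 Kernel estimators

Let $K$ be a probability density that vanishes outside $[-C,C]$, let $0<h_t\to0$, and put

$$\hat\pi_t(x)=\frac1{th_t}\int_0^tK\left(\frac{X_u-x}{h_t}\right)du.$$

**Theorem 5.1.** *Under the assumptions of section 2, for any initial distribution and any $A>0$, we have $\sup_{|x|\le A}|\hat\pi_t(x)-\pi(x)|\to0$ almost surely.*

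*Proof.* By (3), $\hat\pi_t(x)=\int K(z)\pi_t(x+h_tz)\,dz$. Once $h_t\le1$, the supremum is therefore at most

$$\sup_{|y|\le A+C}|\pi_t(y)-\pi(y)|+\sup_{|x|\le A,\ |z|\le C}|\pi(x+h_tz)-\pi(x)|.$$

The first term tends to $0$ by theorem 4.1, and the second by the continuity of $\pi$. □

### 5.2 An unbiased estimator

For known $\sigma$, Kutoyants (1997) considered the estimator

$$\tilde\pi_t(x)=\frac2{t\sigma^2(x)}\int_0^t1_{(-\infty,x]}(X_u)\,dX_u.$$

We take the version of the integral given by the Tanaka-Meyer formula, namely $L_t(x)-(X_t-x)^-+(X_0-x)^-$.

**Theorem 5.2.** *Under the assumptions of section 2, if $X$ is stationary, then $\sup_{|x|\le A}|\tilde\pi_t(x)-\pi(x)|\to0$ in probability for any $A>0$.*

*Proof.* We have $|\tilde\pi_t(x)-\pi_t(x)|\le2|X_t-X_0|/(t\sigma^2(x))$. Both $X_t$ and $X_0$ have law $\mu$, so $|X_t-X_0|/t\to0$ in probability. Since $1/\sigma^2$ is bounded on $[-A,A]$, the claim follows from theorem 4.1. □
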